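# Recursive Kernels at All Times in Quantum Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum reservoir is meant to run on an unbounded input stream. For a fixed input coupling followed by one reused Haar unitary of dimension $D$, Wang showed that the temporal kernel approaches a scalar recurrence when the histories are prescribed and their length is fixed. We remove both restrictions with no loss in the rate. If the memory-retention coefficient is bounded away from one, the largest kernel error over all histories of all lengths has root-mean-square size $O(D^{-1})$, and the bias is uniformly $O(D^{-2})$. Both rates are optimal, and the constants are polynomial in the memory time. The bounds hold for arbitrary initial states after a washout logarithmic in $D$, and the echo-state property holds with high probability. For a fixed local coupling that injects any signal, the retention condition is also necessary. When it holds, the rescaled error converges to a Gaussian field.

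---

***Introduction.—*** Quantum reservoir computing (QRC) processes a time series with fixed quantum dynamics and a trained linear readout [1]. Its predictions are governed by a kernel on input histories. Large classical reservoirs have explicit limiting kernels [2–4], and Wang [5] recently found a quantum counterpart. When a fixed input coupling is followed by a Haar unitary, the kernel obeys a scalar recurrence with root-mean-square (RMS) error $O_L(D^{-1})$ and bias $O_L(D^{-2})$.

That theorem concerns two histories of fixed length $L$, chosen before the unitary and started from the maximally mixed state. Reference [5] explicitly makes no claim for growing times, for histories selected after the unitary is seen, or for other initial states. All three occur when one device runs continuously or with feedback.

Long-time control of quantum reservoirs is often obtained by assuming contractivity [6] or by adding noise [7]. Xiong *et al.* [8] bound ensemble-averaged memory indicators when the entire joint unitary is Haar random, and note that these indicators do not certify the echo-state property. Spectral gaps are known for averages of independent Haar conjugations [9,10]. The present problem has a single random unitary, interleaved with arbitrary deterministic channels that change with the input.

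Here we prove that the recursive kernel describes one reservoir at all times and for all inputs simultaneously. The main step is a Haar estimate that retains the exponential decay of old memories while losing only a polynomial factor in their age.

***Model and exact kernel.—*** We use the model of Ref. [5]. An input $u\in[0,1]$ is encoded in the qubit state $|\chi(u)\rangle=\sqrt{1-u}\,|0\rangle+\sqrt u\,|1\rangle$. A deterministic *writer* $W\in U(2D)$ couples this qubit to the reservoir, and the qubit is discarded. A Haar-distributed *router* $V\in U(D)$, drawn once, then acts on the reservoir. One step is

$$
T_u(O)=V\Psi_u(O)V^\dagger,\qquad \Psi_u(O)=\sum_{\mu=0}^1K_\mu(u)OK_\mu(u)^\dagger,
\tag{1}
$$

where $K_\mu(u)=(\langle\mu|\otimes I)W(|\chi(u)\rangle\otimes I)$.

We list a history $\boldsymbol u=(u_1,\dots,u_{|\boldsymbol u|})$ by age, so that $u_1$ is the **latest** input, and put $T_{\boldsymbol u}=T_{u_1}\cdots T_{u_{|\boldsymbol u|}}$. Write $\operatorname{tr}=\operatorname{Tr}/D$. For the initial state $I/D$, the memory and the exact kernel are

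$$
M(\boldsymbol u)=T_{\boldsymbol u}(I)-I,\qquad k(\boldsymbol u,\boldsymbol v)=\operatorname{tr}[M(\boldsymbol u)M(\boldsymbol v)].
\tag{2}
$$

For another initial state $\rho_0$, the memory is $T_{\boldsymbol u}(D\rho_0)-I$. With $J_u=\Psi_u(I)-I$, the local kernels are

$$
a(u,v)=\sum_{\mu,\nu}\big|\operatorname{tr}[K_\mu(u)^\dagger K_\nu(v)]\big|^2,\qquad b(u,v)=\operatorname{tr}(J_uJ_v).
\tag{3}
$$

They define Wang's recursive kernel,

$$
\kappa(\boldsymbol u,\boldsymbol v)=\sum_{j\le\min(|\boldsymbol u|,|\boldsymbol v|)}b(u_j,v_j)\prod_{i<j}a(u_i,v_i).
\tag{4}
$$

***Uniform Haar limit.—*** For a horizon $1\le L\le\infty$, define the maximal retention, the memory time, and the worst-case error by

$$
q=\max_u a(u,u),\qquad \tau=\min\Big\{L,\frac1{1-q}\Big\},\qquad
\mathcal E_L=\sup_{|\boldsymbol u|,|\boldsymbol v|\le L}|k(\boldsymbol u,\boldsymbol v)-\kappa(\boldsymbol u,\boldsymbol v)|.
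\tag{5}
$$

For $L=\infty$ the supremum covers all finite histories. Our main result (Theorem S3.4) is that, for every writer,

$$
\boxed{\;(\mathbb E\,\mathcal E_L^2)^{1/2}\le\frac{C\tau^{16}}{D},\qquad
\sup_{|\boldsymbol u|,|\boldsymbol v|\le L}|\mathbb E\,k-\kappa|\le\frac{C\tau^{27}}{D^2}\;}
\tag{6}
$$

whenever $D\ge D_0$ and $\tau\le D^\theta$. Here $\theta=1/200$, and $C,D_0$ are absolute constants. The error also has a Gaussian tail,

$$
\Pr\{\mathcal E_L>Cx\,\tau^{16}/D\}\le\exp(-x^2),\qquad 2\le x^2\le D^\theta .
\tag{7}
$$

If $q$ is bounded away from one, we may take $L=\infty$. With no condition on $q$, the error still vanishes for histories as long as $D^\theta$. The supremum in $\mathcal E_L$ lies inside the expectation, so the histories may depend on $V$.

The difficulty is that one update need not contract the memory. A writer that swaps the input with a reservoir qubit has $q=1/2$, yet it enlarges the Hilbert–Schmidt norm of some traceless operators by $\sqrt2$. Estimating Kraus paths separately, as in Ref. [5], also fails at long times, because their number grows exponentially.

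We instead sum over all Kraus paths within each Haar contraction. At a given order in $1/D$, all but a bounded number of Kraus operators occur in two-factor traces. Each such trace supplies a factor $\sqrt q$, unless it pairs a Kraus operator with its own adjoint. Centering the Haar conjugations, a device due to Bordenave and Collins [10], makes these self-pairings cost powers of $1/D$. Every contraction involving $n$ steps therefore carries the decay factor $q^{n/2}$.

We make three further remarks.

*Echo-state property.* Let $G_m$ be the largest Hilbert–Schmidt operator norm of $T_{\boldsymbol u}$ on traceless matrices, over all $\boldsymbol u$ of length $m$. With probability at least $1-\exp(-D^\theta)$,

$$
G_m\le D^2q^{m/2}\exp(mD^{-\theta}/4)\quad\text{for all }m\ge1
\tag{8}
$$

(Theorem S3.3). Two states driven by the same $m$ inputs differ by at most $\sqrt{2D}\,G_m$ in trace norm. Thus, if $1-q\ge D^{-\theta}$, every input stream erases every initial state. Equation (6) holds for arbitrary initial states after $\lceil12\tau\ln D\rceil$ steps.

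*Necessity of the retention condition.* One has $q=1$ exactly when some input value acts on the reservoir as a unitary conjugation. In that case $\mathcal E_\infty\ge\max_u b(u,u)$ for every router. For a fixed local writer $W=w\otimes I$, it follows that $\mathcal E_\infty\to0$ in probability **if and only if** $q<1$ or $b\equiv0$. In the latter case both kernels vanish.

*Fluctuations.* For a fixed local writer with $q<1$, the field $D(k-\kappa)$ converges in law to a centered Gaussian field, in the supremum norm over all pairs of histories. Neither power of $D$ in Eq. (6) can be improved (Sec. S4).

***Consequences for learning.—*** Consider ridge regression with penalty $\lambda$ and labels of mean square at most one. The predictors built from $k$ and from $\kappa$ satisfy

$$
\sup_{\boldsymbol u}|\widehat f_k(\boldsymbol u)-\widehat f_\kappa(\boldsymbol u)|\le(\lambda^{-1}+2\lambda^{-2})\,\mathcal E_\infty .
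\tag{9}
$$

This holds simultaneously for all training sets, whatever their size or temporal correlations. Exact Haar randomness is also unnecessary: Eq. (6) holds when $V$ is a local random circuit of sufficiently large size polynomial in $\tau$ and $\log D$. Both statements are proved in Sec. S5.

***Discussion.—*** The scalar recurrence describes a large Haar-routed reservoir throughout its operation, and the quantity controlling its accuracy is the memory time. We have not optimized the constants or the powers of $\tau$, and they do not certify the small devices simulated in Ref. [5]. The sharp dependence on $\tau$ remains open. So does the case $q=1$ for prescribed histories much longer than $D^\theta$, since our obstruction uses a waiting time that depends on the router.

---

# Supplemental Material

We first identify the traces that make up the kernel error and estimate their cumulants. We then prove the uniform Haar limit, establish its optimality, and derive the consequences for learning.

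Throughout, $\|O\|$ is the operator norm, $|O|_2=(\operatorname{tr}O^\dagger O)^{1/2}$, and $\|F\|_p=(\mathbb E|F|^p)^{1/p}$ for a scalar random variable. The constants $C$ and $D_0$ are absolute and may increase from line to line.

## S1. Local kernels and memory chains

### S1.A. Properties of the writer

The following facts appear in Ref. [5]. Since $\sum_\mu K_\mu^\dagger K_\mu=I$, the channel $\Psi_u$ preserves the trace and $\|K_\mu(u)\|\le1$. Hence $\|\Psi_u(O)\|\le2\|O\|$ and $0\le\Psi_u(I)\le2I$. In particular, $J_u$ is traceless, $\|J_u\|\le1$, and $|b|\le1$.

The $2\times2$ matrix

$$
(\Omega_{uv})_{\mu\nu}=\operatorname{tr}[K_\mu(u)K_\nu(v)^\dagger]
\tag{S1.1}
$$

has squared Euclidean norm $a(u,v)$, and $\Omega_{uu}$ is a density matrix. For any orthonormal basis $\{A\}$ of $D\times D$ matrices with respect to $|\cdot|_2$,

$$
a(u,v)=D^{-2}\sum_A\operatorname{tr}[\Psi_u(A)^\dagger\Psi_v(A)].
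\tag{S1.2}
$$

This is checked on rescaled matrix units. The purity bounds for $\Omega_{uu}$ and Cauchy–Schwarz now give

$$
\tfrac12\le q\le1,\qquad 0\le a(u,v)\le q .
\tag{S1.3}
$$

Set $u=\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$. The input density matrix is a linear combination of $1,\sin\varphi,\cos\varphi$. The same is therefore true of $\Psi_u$ and $J_u$, and of $a$ and $b$ in each argument.

### S1.B. Chains and remainder words

A *chain* of length $j\ge1$ is a matrix

$$
X=T_{u_1}\cdots T_{u_{j-1}}(VAV^\dagger),\qquad \operatorname{tr}A=0,\quad\|A\|\le1,
\tag{S1.4}
$$

with deterministic inputs and a deterministic *seed* $A$. Chains are traceless. Let $X_j(\boldsymbol u)$ be the chain with seed $J_{u_j}$. Telescoping Eq. (2) gives

$$
M(\boldsymbol u)=\sum_{j\le|\boldsymbol u|}X_j(\boldsymbol u).
\tag{S1.5}
$$

A *remainder word* is a random variable of one of the forms

$$
\operatorname{tr}(XB)\ \text{ with }\operatorname{tr}B=0,\qquad
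\operatorname{tr}(XBX'B')\ \text{ with }\operatorname{tr}B=0\text{ or }\operatorname{tr}B'=0.
\tag{S1.6}
$$

Here $X,X'$ are chains and $B,B'$ are deterministic matrices of norm at most one. The length of a word is the total length of its chains. Its complex conjugate is a remainder word of the same length.

We call the seeds and $B,B'$ the *boundary factors*. A word has at most four of them, and at most one has nonzero trace.

## S2. Haar contractions and memory decay

### S2.A. Centered expansion

A sequence $\boldsymbol t=(t_1,\dots,t_\ell)$ of transpositions of $\{1,\dots,n\}$, with $\ell\ge0$, is *monotone* if the larger elements of the successive transpositions are nondecreasing. We use the Weingarten formula [11] with the expansion of Matsumoto and Novak [12, Eq. (1.7)]. For $D\ge n$,

$$
\mathbb E\prod_{i=1}^nV_{x_iy_i}\overline{V_{x'_iy'_i}}
=D^{-n}\sum_{\alpha\in S_n}\sum_{\boldsymbol t\text{ monotone}}(-D)^{-\ell}
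\prod_{i=1}^n\delta_{x_i,x'_{\alpha(i)}}\delta_{y_i,y'_{\beta(i)}},
\tag{S2.1}
$$

where $\beta=\alpha(t_1\cdots t_\ell)^{-1}$. The series converges absolutely.

Fix remainder words $F_1,\dots,F_r$ of total length $n$. Label their conjugations by $1,\dots,n$, and let $i^+$ and $i^-$ be the positions of $V$ and $V^\dagger$ in conjugation $i$.

After the channels are expanded in Kraus operators, each position $s$ is followed by one fixed factor $Y_s$. Let $\gamma(s)$ be the next position in the same trace. There are three cases:

- If $s$ and $\gamma(s)$ are both positive, $Y_s$ is a Kraus operator.
- If both are negative, $Y_s$ is the adjoint of a Kraus operator.
- If their signs differ, $Y_s$ is a boundary factor.

Each Kraus index occurs in exactly two factors.

A label is *idle* for $(\alpha,\boldsymbol t)$ if it is fixed by $\alpha$ and occurs in no $t_i$. A *diagram* is a pair $(\alpha,\boldsymbol t)$ as in Eq. (S2.1) with no idle label. Let $\varrho=t_1\cdots t_\ell$ act on the positive positions and fix the negative ones, and define

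$$
\pi_0=\prod_{i=1}^n\big(i^+\ \ \alpha(i)^-\big),\qquad \pi=\varrho\,\pi_0 .
\tag{S2.2}
$$

Thus $\pi(i^+)=\alpha(i)^-$ and $\pi(\beta(i)^-)=i^+$. In particular, $\pi$ reverses signs.

Equation (S2.2) writes $\pi$ as a product of $n+\ell$ transpositions. Two words are linked if one of these transpositions has a position in each. The diagram is *connected* if these links connect all $r$ words.

We call the cycles of $\pi\gamma$ *loops*, and a loop of length two a *pair*. The following counts will be used.

| Count | Meaning |
|---|---|
| $r$ | words |
| $n$ | Haar conjugations |
| $\ell$ | transpositions in $\boldsymbol t$ |
| $f$ | loops |
| $N_1$ | loops of length one |
| $h$ | positions that do not lie in a pair |
| $e=r+n+\ell-f$ | order of the diagram |

The weight of a diagram is

$$
\omega=\sum_{\text{Kraus indices}}\ \prod_{\text{loops }(s_1\cdots s_c)}\operatorname{tr}(Y_{s_1}\cdots Y_{s_c}).
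\tag{S2.3}
$$

The next lemma adapts the centered Weingarten calculus of Ref. [10]. The description of cumulants by connected terms is standard [13,14].

**Lemma S2.1 (Expansion without idle labels).** For $D\ge n$, the joint cumulant of the words is

$$
\operatorname{cum}(F_1,\dots,F_r)=\sum_{\text{connected diagrams}}(-1)^\ell D^{-e}\,\omega .
\tag{S2.4}
$$

*Proof.* Every conjugation in a chain acts on a traceless matrix. We may therefore replace it by $O\mapsto VOV^\dagger-\operatorname{tr}(O)I$. We make this replacement before expanding in Kraus operators. It subtracts $\delta_{x_ix'_i}\delta_{y_iy'_i}/D$ from the $i$th factor on the left of Eq. (S2.1).

Choose the subtracted term for the labels in a set $S$, and apply Eq. (S2.1) to the other labels. The result is $(-1)^{|S|}$ times the right side of Eq. (S2.1), restricted to those $(\alpha,\boldsymbol t)$ for which every label of $S$ is idle. The sum over $S$ cancels all terms having an idle label and leaves each diagram once.

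The left and right matrix indices are $x_i,y_i$ at $i^+$, and $y'_i,x'_i$ at $i^-$. The deltas thus identify the left index at $s$ with the right index at $\pi(s)$. The factor $Y_s$ connects the right index at $s$ to the left index at $\gamma(s)$. Summing the indices gives one trace for each cycle of $\pi\gamma$. Including the normalizations, each diagram contributes $D^{-r}D^{-n}(-D)^{-\ell}D^f\omega$ to $\mathbb E F_1\cdots F_r$.

A diagram splits uniquely into connected diagrams on the blocks of a partition of the words. Conversely, monotone sequences on disjoint label sets merge into exactly one monotone sequence. The contributions multiply over blocks. The connected sums therefore satisfy the moment–cumulant relations for every subset of the words, and these relations determine the cumulants. $\square$

### S2.B. Orders, weights, and numbers of diagrams

Part (a) below extends the join count of Ref. [5] to $r$ traces. Part (c) records only the exceptional steps of a contraction, in the spirit of Ref. [15]. Part (b) supplies the memory decay.

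**Lemma S2.2 (Bounds for connected diagrams).** Connected diagrams with $\omega\ne0$ have the following properties.

(a) The order satisfies $e\ge\max\{2,2r-2\}$. In particular, $e\ge r$.

(b) The weight satisfies $|\omega|\le2^{8e}q^{n/2}$.

(c) At most $(2n)^{12e}$ of them have order $e$.

*Proof.* If $s$ forms a loop by itself, then $s$ and $\gamma(s)$ have opposite signs. Hence $Y_s$ is a boundary factor, and its trace is nonzero because $\omega\ne0$. This gives $N_1\le r$.

Let $c$ denote the length of a loop. Summing $c-2$ over all loops gives $2n-2f=2(e-r-\ell)$. Therefore

$$
0\le\sum_{\text{loops with }c\ge3}(c-2)=2(e-r-\ell)+N_1\le2e-r-2\ell .
\tag{S2.5}
$$

In particular, $e>0$. Since $c\le3(c-2)$ for $c\ge3$, we also obtain

$$
h\le r+3(2e-r-2\ell)=6e-2r-6\ell .
\tag{S2.6}
$$

*(a) Order.* Multiply $\gamma$ on the left successively by the $n+\ell$ transpositions of $\pi$. Each multiplication joins two cycles or splits one. If there are $N_{\rm j}$ joins, then $f=r+n+\ell-2N_{\rm j}$, so $e=2N_{\rm j}$.

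At every stage, each cycle lies within a group of words already linked together. A transposition linking two different groups must therefore be a join. Connectedness forces $N_{\rm j}\ge r-1$. Together with $e>0$, this proves (a).

*(b) Weight.* In a pair $(s\ s')$, we have $s'=\pi\gamma(s)$ and $\gamma(s')=\pi^{-1}(s)$. If $s$ and $\gamma(s)$ have a common sign, then $s'$ and $\gamma(s')$ both have the other sign. A pair thus consists either of two boundary factors, or of a Kraus operator and an adjoint Kraus operator. In the second case, call it a *self-pair* if both factors come from the same occurrence of a channel, and a *good pair* otherwise.

Consider a channel occurrence with outer conjugation $i$ and inner conjugation $j$. Its Kraus operator lies between $i^+$ and $j^+$, and its adjoint lies between $j^-$ and $i^-$. A self-pair requires $\pi(j^+)=j^-$, that is, $\alpha(j)=j$. Since $j$ is not idle, it occurs in $\boldsymbol t$. Different channel occurrences have different inner conjugations, so there are at most $2\ell$ self-pairs.

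There are at most $4r$ boundary factors. By Eq. (S2.6) and (a), the number $g$ of good pairs satisfies

$$
2g\ge2n-4r-h-4\ell\ge2n-2r-6e\ge2n-8e .
\tag{S2.7}
$$

Freeze every Kraus index that occurs outside the good pairs. There are at most $h+2\ell\le6e$ such indices, and hence at most $2^{6e}$ assignments. For each assignment, every loop other than a good pair is a constant of modulus at most one.

Each good pair is an array $\Omega_{uv}$, possibly with frozen indices. Its Euclidean norm is at most $\sqrt q$. Every unfrozen index occurs in exactly two different arrays. By Cauchy–Schwarz, contracting two arrays over all their shared indices gives an array whose norm is at most the product of their norms. The remaining indices still occur in two different arrays, so this step can be repeated. The full contraction is at most $q^{g/2}$ in modulus. Using $q\ge1/2$,

$$
|\omega|\le2^{6e}q^{(n-4e)/2}\le2^{8e}q^{n/2}.
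$$

*(c) Number.* Fix $\ell$ and then $\boldsymbol t$, for which there are at most $n^{2\ell}$ choices. If $s$ lies in a pair, then $\pi\gamma(s)=\gamma^{-1}\pi^{-1}(s)$. If also $\varrho(s)=s$, this becomes

$$
\pi_0(\gamma(s))=\varrho^{-1}\gamma^{-1}\pi_0(s).
\tag{S2.8}
$$

Thus, as we move around a word, each value of $\pi_0$ determines the next, with at most $h+2\ell$ exceptions in total.

To determine $\pi_0$, it suffices to list its values at the first position of each word and immediately after each exception. This list has at most $r+h+2\ell\le6e-r-4\ell$ entries, and we pad it to that length by repetition. Each entry consists of a position and its image, giving $(2n)^2$ choices. The number of diagrams is at most

$$
\sum_{\ell\ge0}n^{2\ell}(2n)^{12e-2r-8\ell}\le(2n)^{12e}.\qquad\square
$$

Combining the two lemmas and summing a geometric series gives, for $2^{21}n^{12}\le D$,

$$
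\boxed{\;|\operatorname{cum}(F_1,\dots,F_r)|\le2\,q^{n/2}\Big(\frac{2^{20}n^{12}}D\Big)^{\max\{2,\,2r-2\}}.\;}
\tag{S2.9}
$$

### S2.C. Moments of a remainder word

**Lemma S2.3 (Moment bounds).** Let $F$ be a remainder word of length $m$. Let $p\ge2$ be even, with

$$
2^{20}m^{12}p^{49}\le D .
\tag{S2.10}
$$

Then

$$
|\mathbb EF|\le\frac{Cm^{24}q^{m/2}}{D^2},\qquad \|F\|_p\le\frac{C\sqrt p\,m^{12}q^{m/2}}D .
\tag{S2.11}
$$

*Proof.* Put $\delta=2^{20}m^{12}/D\le p^{-49}$. Equation (S2.9) applies to any $r\le p$ copies of $F$ and $\overline F$, because $r^{12}\delta\le1/2$. The case $r=1$ gives the bound on the mean.

Set $\widehat F=F/(q^{m/2}\delta)$. The joint cumulants of $\widehat F$ and its conjugate of orders one and two are at most $2^{25}$ in modulus. For $3\le r\le p$, we use $r-1\le2(r-2)$ to bound them by

$$
2r^{24(r-1)}\delta^{r-2}\le2(p^{48}\delta)^{r-2}\le2p^{2-r}.
$$

Every cumulant of order $r\le p$ is therefore bounded by $2^{25}p^{1-r/2}$.

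A set of $p$ elements has at most $\binom pc p^{p-c}$ partitions into $c$ blocks. The moment–cumulant formula gives

$$
\mathbb E|\widehat F|^p\le\sum_{c=1}^p\binom pc p^{p-c}\,2^{25c}p^{c-p/2}\le(2^{26}\sqrt p)^p.\qquad\square
$$

## S3. The uniform Haar limit

### S3.A. Overlap of two memories

**Lemma S3.1 (Error at given ages).** Let $X,X'$ be chains of lengths $j,l$, with inputs $u_i,v_i$ and seeds $A,A'$. Put $m=j+l$ and

$$
\Delta=\operatorname{tr}(XX')-\delta_{jl}\operatorname{tr}(AA')\prod_{i<\min(j,l)}a(u_i,v_i).
$$

For even $p\ge2$ satisfying Eq. (S2.10),

$$
|\mathbb E\Delta|\le\frac{Cm^{25}q^{m/2}}{D^2},\qquad\|\Delta\|_p\le\frac{C\sqrt p\,m^{13}q^{m/2}}D .
\tag{S3.1}
$$

*Proof.* Suppose first that $j,l\ge2$. Write $X=T_{u_1}(\widetilde X)$ and $X'=T_{v_1}(\widetilde X')$. As in Ref. [5], split

$$
R=K_\mu(u_1)^\dagger K_\nu(v_1)=cI+R_0,\qquad c=\operatorname{tr}R .
$$

Then

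$$
\operatorname{tr}(XX')=a(u_1,v_1)\operatorname{tr}(\widetilde X\widetilde X')
+\sum_{\mu,\nu}\Big[\operatorname{tr}(\widetilde XR_0\widetilde X'R^\dagger)+c\operatorname{tr}(\widetilde X\widetilde X'R_0^\dagger)\Big].
\tag{S3.2}
$$

Since $\|R_0\|\le2$, the last sum consists of eight remainder words of length $m-2$, with coefficients of modulus at most two.

If $j\ge2$ and $l=1$, the overlap is $\operatorname{tr}(\widetilde XB)$ with $B=\sum_\mu K_\mu(u_1)^\dagger A'K_\mu(u_1)$ and $\|B\|\le1$. We may center $B$ because $\widetilde X$ is traceless. The overlap is then twice a remainder word of length $m-2$. The case $j=1$, $l\ge2$ is symmetric. If $j=l=1$, the overlap equals $\operatorname{tr}(AA')$.

Iterating these identities expresses $\Delta$ as a sum over at most $m$ stages. Stage $s$ contributes at most eight words of length $m-2s$, with coefficients of modulus at most $2q^{s-1}$. Since

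$$
q^{s-1}q^{(m-2s)/2}\le2q^{m/2},
$$

Lemma S2.3 and the triangle inequality prove the claim. $\square$

### S3.B. From prescribed inputs to all inputs

**Lemma S3.2 (Supremum over inputs).** Let $\Phi$ be a random complex function on $[0,\pi]^m$ that is a linear combination of $1,\sin\varphi_i,\cos\varphi_i$ in each variable separately. For $p\ge1$,

$$
\big\|\sup|\Phi|\big\|_p\le20\sup_{\boldsymbol\varphi}\|\Phi(\boldsymbol\varphi)\|_{pm^2}.
$$

*Proof.* In one variable, write $\Phi=c_0+c_1\sin\varphi+c_2\cos\varphi$. Evaluation at $0,\pi/2,\pi$ gives $|c_2|\le\sup|\Phi|$ and $|c_1|\le2\sup|\Phi|$. Every partial derivative is therefore bounded by $3\sup|\Phi|$.

Choose $10m$ points so that each angle lies within $\pi/(20m)<1/(6m)$ of one of them. Moving to the product grid changes $\Phi$ by at most $\frac12\sup|\Phi|$. Hence $\sup|\Phi|$ is at most twice the maximum over $(10m)^m$ points. Taking this maximum in $L^{pm^2}$ costs a factor $(10m)^{1/(pm)}\le10$. $\square$

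For the rest of this section, let $D\ge D_0$ and $n_0=\lfloor D^{1/160}\rfloor$. If $m,p\le n_0$, then Eq. (S2.10) holds with $pm^2$ in place of $p$, since $2^{20}m^{110}p^{49}\le D$.

Let $\Delta_{jl}(\boldsymbol u,\boldsymbol v)$ be the error in Lemma S3.1 for $X_j(\boldsymbol u)$ and $X_l(\boldsymbol v)$. Equations (4) and (S1.5) give the exact identity

$$
k(\boldsymbol u,\boldsymbol v)-\kappa(\boldsymbol u,\boldsymbol v)=\sum_{j\le|\boldsymbol u|,\ l\le|\boldsymbol v|}\Delta_{jl}(\boldsymbol u,\boldsymbol v).
\tag{S3.3}
$$

The function $\Delta_{jl}$ depends on $m=j+l$ inputs, and Lemma S3.2 applies to it by Sec. S1.A. For $m,p\le n_0$ with $p$ even,

$$
\big\|\sup|\Delta_{jl}|\big\|_p\le\frac{C\sqrt p\,m^{14}q^{m/2}}D .
\tag{S3.4}
$$

We bound $G_m$ in the same way. The $D^2-1$ nonidentity clock-and-shift unitaries form an orthonormal basis of the traceless matrices. For two such unitaries $A,B$ and $|\boldsymbol u|=m$, the matrix element $\operatorname{tr}[T_{\boldsymbol u}(A)B^\dagger]$ is twice a remainder word of length $m$, with seed $\Psi_{u_m}(A)/2$. Moreover,

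$$
G_m^2\le\sum_{A,B}\sup_{|\boldsymbol u|=m}\big|\operatorname{tr}[T_{\boldsymbol u}(A)B^\dagger]\big|^2 .
$$

Apply Lemmas S2.3 and S3.2 and the triangle inequality in $L^{p/2}$. For the same range of $m$ and $p$,

$$
\|G_m\|_p\le C\sqrt p\,m^{13}Dq^{m/2}\le D^{3/2}q^{m/2}.
\tag{S3.5}
$$

### S3.C. Forgetting the initial state

**Theorem S3.3 (Forgetting rate).** Let $D\ge D_0$, and let the writer be arbitrary. Equation (8) holds with probability at least $1-\exp(-D^\theta)$. Conversely, with probability at least $1-1/D$, one has $G_m\ge q^{m/2}/2$ for all $m\le D^\theta$.

*Proof.* Take the even $p\in\{n_0-1,n_0\}$. Equation (S3.5) and Markov's inequality show that $G_m\le D^2q^{m/2}$ for all $m\le n_0$, except with probability $n_0D^{-p/2}\le\exp(-D^\theta)$.

Since $G_{m+m'}\le G_mG_{m'}$, we may cut any history into blocks of length at most $n_0$. This gives

$$
G_m\le D^{2+2m/n_0}q^{m/2}\quad\text{for all }m .
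$$

Equation (8) follows from $2\ln D/n_0\le D^{-\theta}/4$.

For the converse, choose $u$ with $a(u,u)=q$ and a traceless unitary $A$. Apply Lemma S3.1 to $X=T_u^m(VAV^\dagger)$ and $X^\dagger$. It gives

$$
\big\||X|_2^2-q^m\big\|_2\le Cm^{13}q^m/D .
$$

As $G_m\ge|X|_2$, Chebyshev's inequality bounds the probability of $G_m<q^{m/2}/2$ by $Cm^{26}/D^2$. The sum over $m\le D^\theta$ is at most $1/D$. $\square$

### S3.D. Error of the complete kernel

**Theorem S3.4 (Uniform kernel error).** There are absolute constants $C,D_0$ with the following property. Let $D\ge D_0$, let $W\in U(2D)$ be deterministic, and let one Haar router be used at every step. Let $1\le L\le\infty$ and suppose that $\tau\le D^\theta$, where $\theta=1/200$. Then, for $2\le p\le D^\theta$,

$$
\|\mathcal E_L\|_p\le\frac{C\sqrt p\,\tau^{16}}D,\qquad
\sup_{|\boldsymbol u|,|\boldsymbol v|\le L}|\mathbb E\,k(\boldsymbol u,\boldsymbol v)-\kappa(\boldsymbol u,\boldsymbol v)|\le\frac{C\tau^{27}}{D^2}.
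\tag{S3.6}
$$

Both bounds remain valid if histories with at least $L_*=\lceil12\tau\ln D\rceil$ inputs may start from arbitrary states, with the suprema extended over those states.

*Proof.* Round $p$ up to an even integer. For $D\ge D_0$ we have $p\le n_0$ and $2L_*\le n_0$.

First consider histories of length at most $L'=\min(L,L_*)$, started from $I/D$. At most $m$ pairs $(j,l)$ have $j+l=m$. Equations (S3.1), (S3.3), and (S3.4) give

$$
\|\mathcal E_{L'}\|_p\le\frac{C\sqrt p}D\sum_{m\le2L'}m^{15}q^{m/2},\qquad
|\mathbb Ek-\kappa|\le\frac C{D^2}\sum_{m\le2L'}m^{26}q^{m/2}.
$$

For $s=15$ and $s=26$, the sum of $m^sq^{m/2}$ is bounded both by $CL^{s+1}$ and by $C(1-q)^{-s-1}$. This proves Eq. (S3.6) for these histories, and finishes the proof if $L<L_*$.

Now suppose that $L\ge L_*$. Then $L>\tau$, so $\tau=1/(1-q)$ and

$$
q^{L_*/2}\le\exp(-L_*/2\tau)\le D^{-6}.
$$

For $|\boldsymbol u|\ge L_*$, let $\bar{\boldsymbol u}$ consist of the latest $L_*$ inputs, started from $I/D$. For shorter histories, put $\bar{\boldsymbol u}=\boldsymbol u$. In the first case, let $\rho$ be the actual state before the latest $L_*$ inputs. Whatever the initial state,

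$$
M(\boldsymbol u)-M(\bar{\boldsymbol u})=T_{\bar{\boldsymbol u}}(D\rho-I).
$$

Every density matrix satisfies $|D\rho-I|_2\le\sqrt D$. Thus every memory has norm at most $\sqrt D$, and truncation changes it by at most $\sqrt D\,G_{L_*}$. For every router and every pair of histories,

$$
|k(\boldsymbol u,\boldsymbol v)-k(\bar{\boldsymbol u},\bar{\boldsymbol v})|\le2DG_{L_*},\qquad
|\kappa(\boldsymbol u,\boldsymbol v)-\kappa(\bar{\boldsymbol u},\bar{\boldsymbol v})|\le\sum_{j>L_*}q^{j-1}\le\tau D^{-12}.
\tag{S3.7}
$$

By Eq. (S3.5), $\|2DG_{L_*}\|_p\le2D^{-7/2}$. Both truncation errors are therefore $O(D^{-3})$ in $L^p$, uniformly over histories and initial states. Adding them to the bounds for the truncated histories proves the theorem. $\square$

The case $p=2$ is Eq. (6). Markov's inequality with $p=x^2$ gives Eq. (7).

The theorem also makes the local estimates of Ref. [5] uniform. The source–memory overlap

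$$
\operatorname{tr}[J_{u_1}\Psi_{v_1}(M(v_2,v_3,\dots))]
$$

equals $(k-\kappa)((u_1),\boldsymbol v)$, and the other overlap is symmetric. The propagation remainder is the current kernel error, minus $a(u_1,v_1)$ times the preceding error, minus these two overlaps. All three remainders therefore obey Eq. (S3.6) with $4C$ in place of $C$.

## S4. Fluctuations and optimality

### S4.A. Local writers

For fixed word length, Gaussian fluctuations of Haar traces are known from second-order freeness [16]. The estimates above allow passage to histories of unbounded length.

**Theorem S4.1 (Gaussian limit and obstruction).** Let $W=w\otimes I_{D/d}$, with $w\in U(2d)$ fixed.

(a) Suppose that $q<1$. Define $\xi_D=D(k-\kappa)$ on the event (8), and $\xi_D=0$ otherwise. As $D\to\infty$, the field $\xi_D$ converges in law to a centered Gaussian field, in the supremum norm over all pairs of finite histories.

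(b) Suppose that $q=1$. Then $\mathcal E_\infty\ge\max_u b(u,u)$ for every $D$ and every $V$. This part holds for any writer.

*Proof.* (a) Let $\xi_D^{(m)}$ be $D$ times the part of Eq. (S3.3) with $j,l\le m$. It lies in a finite-dimensional space $\mathcal S_m$ of bounded real functions that does not depend on $D$. These spaces may be taken increasing.

By the proof of Lemma S3.1, each value of $\xi_D^{(m)}$ is $D$ times a finite combination of remainder words. All fixed factors have the form $Y\otimes I$, so neither the coefficients nor the diagram weights depend on $D$. By Eq. (S2.9), the means are $O(D^{-1})$ and the cumulants of order $r\ge3$ are $O(D^{2-r})$. By Lemmas S2.1 and S2.2, the covariances converge to the contributions of order $e=2$. Hence $\xi_D^{(m)}$ converges to a centered Gaussian law $\mu_m$ on $\mathcal S_m$.

For large $D$, the event (8) makes $G_m$ decay exponentially. On this event, $\xi_D^{(m)}\to\xi_D$ uniformly as $m\to\infty$. Thus $\xi_D$ lies in the separable Banach space $\mathcal S=\overline{\bigcup_m\mathcal S_m}$. Equations (S3.4) and (S3.7) give

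$$
\limsup_{D\to\infty}\Big\|\sup\big|D(k-\kappa)-\xi_D^{(m)}\big|\Big\|_2\le C\sum_{s>m}s^{15}q^{s/2}.
$$

The right side tends to zero with $m$, and the probability of (8) tends to one with $D$. Consequently, the laws $\mu_m$ are Cauchy in the bounded-Lipschitz metric, which is complete for laws on $\mathcal S$. The law of $\xi_D$ converges to their limit. A weak limit of centered Gaussian laws is centered Gaussian.

(b) Choose $u_0$ with $a(u_0,u_0)=1$. The Gram matrix $\Omega_{u_0u_0}$ then has rank one, so the two Kraus operators are multiples of one matrix. Trace preservation makes $\Psi_{u_0}$ a conjugation by a unitary $Q$. In particular, $J_{u_0}=0$.

For any input $u$, take

$$
\boldsymbol u=(u_0,\dots,u_0,u),\qquad\boldsymbol v=(u,u_0,\dots,u_0),
$$

each with $n\ge1$ copies of $u_0$. At every age one of the two injections vanishes, so $\kappa(\boldsymbol u,\boldsymbol v)=0$. On the other hand,

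$$
M(\boldsymbol v)=VJ_uV^\dagger,\qquad M(\boldsymbol u)=(VQ)^nM(\boldsymbol v)(VQ)^{-n}.
$$

By compactness of $U(D)$, some sequence of positive powers of $VQ$ tends to $I$. Along that sequence, $k(\boldsymbol u,\boldsymbol v)\to b(u,u)$. $\square$

### S4.B. The powers of the dimension

Fix $u$, and abbreviate $a=a(u,u)$, $b=b(u,u)$, and $X=VJ_uV^\dagger$. Conjugation acts irreducibly on traceless matrices. Hence $\mathbb EX=0$, and $X$ has covariance $b/(D^2-1)$ times the identity on that space.

Equation (S1.2), with $|\Psi_u(I)|_2^2=1+b$, now gives

$$
\mathbb E|\Psi_u(X)|_2^2=\frac{b\,(D^2a-1-b)}{D^2-1}.
$$

For $\boldsymbol u=\boldsymbol v=(u,u)$, we recover the two-step correction of Ref. [5],

$$
\mathbb Ek-\kappa=-\frac{b\,(1+b-a)}{D^2-1}.
$$

The bias is therefore at least $b^2/D^2$ in modulus.

For the RMS error, take $w=(I+i\,\mathrm{SWAP})/\sqrt2$. At $u=0$, the Kraus operators on the active qubit are

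$$
K_0=\frac{I+i|0\rangle\langle0|}{\sqrt2},\qquad K_1=\frac{i|0\rangle\langle1|}{\sqrt2}.
$$

They give $a(0,0)=5/8$. Since $w$ commutes with simultaneous rotations of both qubits, $q=5/8$.

With $Z=\operatorname{diag}(1,-1)\otimes I$, we have $J_0=Z/2$ and $\sum_\mu K_\mu^\dagger J_0K_\mu=(I+Z)/4$. For $\boldsymbol u=(0,0)$ and $\boldsymbol v=(0)$, the error is $\operatorname{tr}(VZV^\dagger Z)/8$. Hence

$$
\mathbb E|k-\kappa|^2=\frac1{64(D^2-1)}.
$$

Both powers of $D$ in Eq. (6) are thus attained.

## S5. Regression and circuit routers

### S5.A. Ridge predictors

For $n$ training histories, the ridge predictor is

$$
\widehat f_k(\boldsymbol u)=n^{-1}\boldsymbol k_{\boldsymbol u}^{\mathsf T}(\mathbf K_k/n+\lambda)^{-1}\boldsymbol y .
$$

Here $\mathbf K_k$ is the training kernel matrix, $\boldsymbol k_{\boldsymbol u}$ contains the kernel values between $\boldsymbol u$ and the training histories, and $\|\boldsymbol y\|\le\sqrt n$. The entrywise error bound gives

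$$
\|\boldsymbol k_{\boldsymbol u}-\boldsymbol\kappa_{\boldsymbol u}\|\le\sqrt n\,\mathcal E_\infty,\qquad
\|\mathbf K_k-\mathbf K_\kappa\|\le n\,\mathcal E_\infty .
$$

Both kernels are positive semidefinite. The two resolvents therefore have norm at most $1/\lambda$ and differ by at most $\mathcal E_\infty/\lambda^2$. Finally, $|\kappa|\le2$ by Ref. [5], so $\|\boldsymbol\kappa_{\boldsymbol u}\|\le2\sqrt n$. These bounds give Eq. (9).

### S5.B. Routers of polynomial circuit size

For $p=2$, the proof of Theorem S3.4 uses the law of $V$ only through Eq. (S2.11), with word lengths at most $2L_*$ and moment orders at most $8L_*^2$. Put $n_*=16L_*^3$.

Suppose that, for every $n\le n_*$, each monomial of degree $n$ in the entries of $V$ and degree $n$ in their conjugates has expectation within $D^{-8n_*}$ of its Haar value. A word $F$ of length $m$ is a combination of such monomials with $n=m$. The sum of the moduli of its coefficients is at most $2^mD^{4m}\le D^{5m}$.

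For each even moment order $p'$ used in the proof, $\mathbb E|F|^{p'}$ therefore changes by at most

$$
D^{5mp'-8n_*}\le D^{-3mp'}\le(q^{m/2}/D)^{p'} .
$$

Likewise, $\mathbb EF$ changes by at most $D^{-3m}\le q^{m/2}/D^2$. Equation (S2.11), and hence Eq. (6), remain valid with a larger absolute constant.

Brandão, Harrow, and Horodecki [17] prove that a nearest-neighbor circuit of independent Haar two-qubit gates on $\log_2D$ qubits reproduces these moments to accuracy $\varepsilon$ with a number of gates polynomial in $\log D$, $n_*$, and $\log(1/\varepsilon)$. Taking $\varepsilon=D^{-8n_*}$ gives a router of size polynomial in $\tau$ and $\log D$.
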